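# Quantization Is Near-Optimal Hyperplane Hashing for Log-Concave Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperplane hashing retrieves the database points that lie near a query hyperplane, and learned hash functions are reported to do this much better than random ones. This paper bounds from both sides what learning can gain, for every data distribution on the unit sphere, when the query normal is isotropic and log-concave. Let $Q(M)$ be the mean distance from a data point to the nearest of $M$ random samples. To retrieve each point of margin at most $\varepsilon$ with probability $1/2$, a single quantization table with $M$ centers scans an $O(\varepsilon+Q(M))$ fraction of the data. Conversely, every scheme with $N$ buckets, learned in any way from the distribution and spread over any number of tables, scans an $\Omega(\varepsilon+Q(M))$ fraction, where $M=\tilde O(N/\varepsilon^2)$. The constants do not depend on the dimension. For active learning of a Gaussian target, one reused table supports a posterior-sampling learner with a provable label bound. On uniform data in dimension $d\gg\log(Nn)$, however, no buckets chosen independently of the $n$-point pool let a learner reach error $\varepsilon$ with $o(d/\varepsilon)$ retrieval work.

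## 1. Introduction

An active learner of a linear classifier repeatedly needs unlabeled points near its current decision boundary (Tong & Koller, 2001). Jain et al. (2010) proposed hashing as a way to find them without scanning the pool. Liu et al. (2012) introduced bilinear hash functions, learned their projections from data, and obtained good empirical results with short codes and one table. They left the learned functions without a guarantee. Their work raises two questions. What is the best that a learned hash can do on given data? Can one table, reused throughout active learning, provably save time?

The known guarantees for hyperplane hashing concern a different regime. For example, Aumüller et al. (2018) return a point whose cosine with the normal is at most $\alpha$ in absolute value, provided an orthogonal point exists, with query exponent $(1-\alpha^2)/(1+\alpha^2)$. For a generic hyperplane in high dimensions, almost every point already meets this requirement. Active learning needs points that are much closer than a typical one.

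This paper answers the first question for isotropic log-concave queries, up to a constant factor in the number of scanned points and an additive term in the code length. On every data distribution, any scheme with $k$-bit bucket addresses is matched by a single quantization table with about $k+2\log_2(1/\varepsilon)$ bits. A hash can therefore save work only to the extent that the data can be quantized. On data of bounded intrinsic dimension, the saving from quantization grows exponentially in $k$, whereas $k$ bilinear bits save at most a factor $O(k)$ on Gaussian queries. On data with a constant amount of isotropic noise, no code with $o(d)$ bits saves more than a constant factor, unless $\varepsilon$ is exponentially small.

The table itself is a version of the inverted file (Jégou et al., 2011), and pruning clusters against a hyperplane is used in ball trees (Huang & Tung, 2023). Our main contribution is the converse. Lower bounds for slab searching (Chazelle, 1989) and for near neighbor hashing (O'Donnell et al., 2014; Andoni et al., 2017) are proved on particular hard inputs. Klartag & Regev (2011) control how random equators sample a set under the uniform measure. We need a bound for an arbitrary measure, and we prove a dimension-free inequality for the mass that such a measure gives to a random slab. From Chazelle's argument we take the idea that points spanning a large volume rarely share a slab. We find such points using regularized determinants and determinantal sampling (see Kulesza & Taskar, 2012).

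For the second question we assume a Gaussian prior on the target. We combine the table with committee sampling (Freund et al., 1997) and greedy splitting (Dasgupta, 2004; Gonen et al., 2013). We then prove lower bounds for every adaptive learner that reaches the pool through buckets fixed independently of it.

## 2. Problem

Let $\mu$ be any probability distribution on the unit sphere of $\mathbb R^d$. For unit vectors, put $\operatorname{dist}(x,x')=\sin\theta_{x,x'}$, where $\theta_{x,x'}$ is their angle. This is a pseudometric, and it is at most $\|x-x'\|$. Write
$$\operatorname{cap}(x,t)=\{x':\operatorname{dist}(x,x')\le t\},\qquad S_w(\varepsilon)=\{x:|w^\top x|\le\varepsilon\}.$$
The *quantization error* is
$$Q(M)=\mathbf E\min_{j\le M}\operatorname{dist}(x,c_j),\qquad x,c_1,\dots,c_M\ \text{i.i.d. from }\mu .$$
The letters $c,C$ denote positive absolute constants.

A query is a random normal vector $w$. We call its law *$K$-regular*, with $K\ge1$, if the following hold.

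- **(R1)** For all $\varepsilon>0$ and all $x_1,\dots,x_s$, the probability that every $|w^\top x_i|\le\varepsilon$ is at most $(K\varepsilon)^s/\operatorname{vol}(x_1,\dots,x_s)$. Here $\operatorname{vol}$ is the square root of the Gram determinant.
- **(R2)** $\mathbf{Pr}[|w^\top x|\le\varepsilon]\ge\varepsilon/K$ for unit $x$ and $0<\varepsilon\le1$.
- **(R3)** $\mathbf{Pr}\big[|w^\top y|\le K\ \big|\ |w^\top x|\le\varepsilon\big]\ge1/2$ for orthonormal $x,y$ and $0<\varepsilon\le1$.

The law $\mathcal N(0,I)$, which we call Gaussian, is 2-regular. We will often use $t/2\le\mathbf{Pr}[|g|\le t]\le t$ for a standard normal $g$ and $t\le1$.

Every isotropic log-concave law is $K$-regular for an absolute $K$, because its marginals are again isotropic and log-concave. Such a density on $\mathbb R^s$ is at most $C^s$ (Klartag & Lehec, 2025), which gives (R1). For $s\le2$ it is at least $c$ on a ball of radius $c$ about the origin, and at most $Ce^{-c\|z\|}$ at $z$ (Lovász & Vempala, 2007; Klivans et al., 2009). This gives (R2) and (R3).

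A *scheme with $N$ buckets* is a list of measurable pairs $(A_j,B_j)_{j\le N}$. Bucket $j$ stores the points of $A_j$ and is probed when $w\in B_j$. The list may be random, independently of $w$, and may depend arbitrarily on $\mu$ and on the query law. For $0<\varepsilon\le1/2$, the scheme is *$\varepsilon$-valid* if every $x$ in the support of $\mu$ satisfies
$$\mathbf{Pr}\big[x\text{ lies in a probed bucket}\ \big|\ x\in S_w(\varepsilon)\big]\ge\tfrac12 .$$
Its *cost* is
$$\operatorname{cost}=\mathbf E\sum_{j\le N}\mu(A_j)\,\mathbf 1[w\in B_j].$$
On a fresh database of $n$ points, a query scans $n\cdot\operatorname{cost}$ entries on average, counting repetitions. Validity and (R2) give
$$\operatorname{cost}\ge\varepsilon/(2K).\tag{1}$$

This is the list-of-points model of Andoni et al. (2017), with regions that may be learned from $\mu$. It includes $L$ tables with $k$-bit keys, for which $N=L2^k$. It also includes any $k$-bit code with any decoding rule, such as Hamming-ball lookup. The cost does not charge for evaluating the hash functions.

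Two families of data will serve as examples.

**Regular data.** Say that $\mu$ has *dimension $m\ge2$ with constant $\Lambda\ge1$* if, for $t\le1$, we have $\mu(\operatorname{cap}(x,t))\le\Lambda t^m$ for every unit $x$, and $\mu(\operatorname{cap}(x,t))\ge t^m/\Lambda$ for $x$ in the support. Integrating tails gives, for every unit $z$,
$$\tfrac12(2\Lambda M)^{-1/m}\le Q(M)\le(\Lambda/M)^{1/m},\qquad\int\frac{d\mu(x)}{\operatorname{dist}(x,z)}\le2\Lambda .\tag{2}$$

**Noisy data.** Say that $\mu$ is *$\sigma$-noisy*, with $0<\sigma\le1$, if it is the law of the normalization of $z+\sigma g/\sqrt d$. Here $z$ is an arbitrary random unit vector and $g$ is an independent Gaussian vector. Except with probability $2e^{-cd}$, this sum has norm at most 3 and lies at distance at least $\sigma/2$ from a given line. A union bound over the centers gives
$$Q(M)\ge\sigma/12\qquad\text{whenever }\log(2M)\le cd.\tag{3}$$

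## 3. Learned Hyperplane Hashing

We first bound what bilinear functions can achieve, then describe the quantization table, and finally prove the general lower bound.

### 3.1. Background – Bilinear Hash Functions

Liu et al. (2012) hash a query by $k$ bits of the form $\operatorname{sgn}(u_j^\top ww^\top v_j)$. The following bound holds however the projections are learned from $\mu$.

**Proposition 1.** *Let $\mu$ have dimension $m\ge2$ with constant $\Lambda$, and let $w$ be Gaussian. An $\varepsilon$-valid scheme whose probes depend on $w$ only through $k$ bilinear bits has cost at least $1/(512\Lambda k)$.*

*Proof.* Put $t=1/(32\Lambda k)$. By (1) we may assume $t>\varepsilon$. Let $z_1,\dots,z_{2k}$ be the normalized projections. By (2) and Markov's inequality, a set of points $x$ of mass at least $1/2$ satisfies $\sum_j\mathbf E[1/\operatorname{dist}(x,z_j)]\le8\Lambda k$.

Fix such an $x$ and write $w=w^0+\xi x$ with $w^0\perp x$. The variable $z_j^\top w^0$ is normal with standard deviation $\operatorname{dist}(x,z_j)$. Hence, with probability at least $3/4$, all $|z_j^\top w^0|$ exceed $t$, and the bits are constant on $|\xi|\le t$. By validity, with probability at least $1/4$ the bits are constant there and $x$ is retrieved. Since $\xi$ is independent of this event, $x$ is retrieved with probability at least $t/8$. The cost is therefore at least $t/16$. □

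### 3.2. Quantization Hash Functions

Draw centers $c_1,\dots,c_M$ from $\mu$. The key of a point $x$ has three parts:

1. the index $j$ of its nearest center;
2. the sign of $c_j^\top x$;
3. the largest $\ell\in\{0,\dots,\lceil\log_2(1/\varepsilon)\rceil\}$ with $\operatorname{dist}(x,c_j)\le2^{-\ell}$.

This defines one table with $O(M\log(1/\varepsilon))$ buckets. For $x\sim\mu$ we have
$$\mathbf E\,2^{-\ell}\le2Q(M)+\varepsilon.\tag{4}$$
A query probes the bucket $(j,\pm,\ell)$ when $|w^\top c_j|\le\varepsilon+K2^{-\ell}$, which takes $M$ inner products in all.

**Theorem 1.** *For every $\mu$ and every $K$-regular query law, the quantization table is $\varepsilon$-valid and has cost at most $2K^2(\varepsilon+Q(M))$.*

*Proof.* Decompose the center of $x$ as
$$c_j=x\cos\theta+y\sin\theta,\qquad y\perp x,\quad\|y\|=1,\quad0\le\sin\theta\le2^{-\ell}.\tag{5}$$
If $|w^\top x|\le\varepsilon$ and $|w^\top y|\le K$, the bucket of $x$ is probed. So (R3) gives validity. By (R1), this bucket is probed with probability at most $K(\varepsilon+K2^{-\ell})$. Now apply (4). □

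### 3.3. Theoretic Analysis

Fix $\rho>0$. For a tuple $x_1,\dots,x_j$, define
$$H=I+\rho^{-2}\sum_ix_ix_i^\top,\qquad\Delta=\sqrt{\det H}.$$
We say that a vector *depends on* the tuple if appending it multiplies $\Delta$ by at most 2.

**Lemma 1.** *The vectors that depend on a tuple can be covered by at most $\Delta$ Euclidean balls of radius $15\rho$.*

*Proof.* Appending $x$ multiplies $\Delta^2$ by $1+\rho^{-2}x^\top H^{-1}x$. The dependent vectors therefore lie in an ellipsoid with semi-axes $2\rho\sqrt{h_l}$, where the $h_l\ge1$ are the eigenvalues of $H$.

Let $E$ be its section by the span of the semi-axes longer than $3\rho$. Every point of the ellipsoid is within $3\rho$ of $E$. Take a maximal $12\rho$-separated subset of $E$. Within that span, the open balls of radius $6\rho$ about its points are disjoint and contained in $3E$. Comparing volumes, there are at most $\prod_l\sqrt{h_l}=\Delta$ of them. The balls of radius $15\rho$ about the same points form the cover. □

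The next lemma is the main step. It says that a measure with no heavy ball almost never concentrates in a random slab.

**Lemma 2.** *Let $\lambda$ be a measure on the sphere of total mass $a\le1$. Suppose every Euclidean ball of radius $15\rho$ has $\lambda$-mass at most $\tau\le1$. If $w$ satisfies (R1), then for every $\varepsilon>0$,*
$$\mathbf E\Big(\lambda(S_w(\varepsilon))-\frac{128K\varepsilon a}{\rho}\Big)_+\le C\tau\log^3\frac2\tau .$$

*Proof.* Write $f(w)=\lambda(S_w(\varepsilon))$ and $L=\lceil\log_2(2/\tau)\rceil$. Fix $u$ with $128K\varepsilon a/\rho\le u\le1$, and put $D=u/(2L^2\tau)$, so that $D\le2^L$. We will show that
$$\mathbf{Pr}[f(w)\ge u]\le6/D.\tag{6}$$
The lemma follows, since $\int_0^1\min(1,12L^2\tau/u)\,du\le\tau+12L^2\tau\log(1/\tau)$. We may assume $D>6$.

*Step 1: sampling from a heavy slab.* Fix $w$ with $f(w)\ge u$. Draw $x_1,x_2,\dots$ independently from the normalized restriction of $\lambda$ to $S_w(\varepsilon)$. Call the sample *bad* if, for some $i\le j\le L$, the tuple $(x_l)_{l\le j,\,l\ne i}$ has $\Delta<D$ and $x_i$ depends on it. By Lemma 1, the sample is bad with probability at most $L^2D\tau/u=1/2$.

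Suppose it is not bad, and let $H_j,\Delta_j$ refer to the first $j$ points. As long as $\Delta_{j-1}<D$, we have $\Delta_j>2\Delta_{j-1}$. So there is a first index $J\le L$ with $\Delta_J\ge D$.

*Step 2: extracting a large volume.* For $\mathcal I\subseteq\{1,\dots,j\}$, put $v(\mathcal I)=\rho^{-2|\mathcal I|}\operatorname{vol}(x_{\mathcal I})^2$, with $v(\emptyset)=1$. The expansion of a determinant in principal minors gives
$$\det\big(I+z(H_j-I)\big)=\sum_{\mathcal I}z^{|\mathcal I|}v(\mathcal I).$$
Choose $\mathcal I$ at random with probability $v(\mathcal I)/\Delta_j^2$. Taking the logarithmic derivative at $z=1$ shows that its expected size is
$$e_j=\operatorname{tr}(I-H_j^{-1}),$$
which is nondecreasing in $j$. The probability that $i\notin\mathcal I$ is the value of $\Delta^2$ with $x_i$ removed, divided by $\Delta_j^2$.

For $j=J-1$, every subtuple has $\Delta<D$. As the sample is not bad, each of these probabilities is less than $1/4$. Thus $e_J\ge e_{J-1}\ge3(J-1)/4$. Also $e_1\ge3/4$, because $x_1$ does not depend on the empty tuple. In all cases $e_J\ge3J/8$.

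It follows that, for $j=J$, we have $|\mathcal I|\ge J/4$ with probability at least $1/6$. So some $\mathcal I$ of size $s\ge J/4$ has
$$v(\mathcal I)\ge2^{-J}D^2/6\ge16^{-s}D^2/9.$$
This set lies in $\{1,\dots,4s\}$, and
$$\operatorname{vol}(x_{\mathcal I})\ge(\rho/4)^sD/3.\tag{7}$$

*Step 3: counting.* Call an $s$-tuple a *witness* if it satisfies (7). Let $\pi_s(w)$ be the probability that $(x_1,\dots,x_s)$ is a witness. The set $\{1,\dots,4s\}$ has $16^s$ subsets, so Steps 1 and 2 show that
$$f(w)\ge u\quad\Longrightarrow\quad\sum_{s\ge1}16^s\pi_s(w)\ge\tfrac12 .$$
On the other hand, $f(w)^s\pi_s(w)$ is the $\lambda^{\otimes s}$-mass of the witnesses that lie in the slab. Fubini's theorem and (R1) give
$$\mathbf E[f(w)^s\pi_s(w)]\le\frac3D\Big(\frac{4K\varepsilon a}{\rho}\Big)^s.$$
Therefore
$$\tfrac12\,\mathbf{Pr}[f(w)\ge u]\le\frac3D\sum_{s\ge1}\Big(\frac{64K\varepsilon a}{\rho u}\Big)^s\le\frac3D,$$
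which is (6). □

A general distribution may be tightly clustered in some places and diffuse in others, so we divide it into layers. For $0<\tau\le1$ and $\ell\ge1$, define
$$r(x)=\min\{t:\mu(\operatorname{cap}(x,t))\ge\tau\},\qquad X_\ell=\{x:2^{-\ell}<r(x)\le2^{1-\ell}\}.$$
All $M$ random centers miss $\operatorname{cap}(x,r(x))$ with probability at most $e^{-\tau M}$. Hence
$$Q(M)\le\int r\,d\mu+e^{-\tau M}.\tag{8}$$

**Lemma 3.** *Let $w$ satisfy (R1). For every measurable $A$, every $\ell\ge1$ and every $\varepsilon>0$, there is a function $Z(w)\ge0$ with $\mathbf EZ\le C\tau\log^3(2/\tau)$ such that*
$$\mu(A\cap X_\ell\cap S_w(\varepsilon))\le CK2^\ell\varepsilon\,\mu(A\cap X_\ell)+Z(w).$$

*Proof.* Take $\rho=2^{-\ell}/30$. If a ball of radius $15\rho$ contains a point $x\in X_\ell$, its intersection with the sphere lies in $\operatorname{cap}(x,2^{-\ell})$, which has mass less than $\tau$. Apply Lemma 2 to the restriction of $\mu$ to $A\cap X_\ell$. □

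**Theorem 2.** *For every $\mu$, every $K$-regular query law, every $\varepsilon$-valid scheme with $N$ buckets, and every $M\ge3$,*
$$Q(M)\le CK^2\operatorname{cost}+CK\,\frac{N\log^4M}{\varepsilon M}.\tag{9}$$
*In particular, for $M^*=\lceil N\varepsilon^{-2}\log^4(3N/\varepsilon)\rceil$,*
$$\operatorname{cost}\ge cK^{-2}\big(\varepsilon+Q(M^*)\big).\tag{10}$$

*Proof.* Take $\tau=(\log M)/M$. By validity and (R2), each $x$ in the support is both in the slab and retrieved with probability at least $\varepsilon/(2K)$. Weighting $x$ by $r(x)$ gives
$$\frac{\varepsilon}{2K}\int r\,d\mu\le\mathbf E\sum_{j\le N}\mathbf 1[w\in B_j]\sum_{\ell\ge1}2^{1-\ell}\mu(A_j\cap X_\ell\cap S_w(\varepsilon)).$$
Condition on the scheme and apply Lemma 3 to each term. Since the layers are disjoint, the right side is at most
$$CK\varepsilon\cdot\operatorname{cost}+CN\tau\log^3(2/\tau).$$
Together with (8), this proves (9). For $M=M^*$, the last term of (9) is at most $CK\varepsilon$, and (1) gives (10). □

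Theorems 1 and 2 show that any scheme with $2^k$ buckets is matched, within a factor $O(K^4)$ in cost, by one quantization table whose key length is
$$k+2\log_2(1/\varepsilon)+O\big(\log(k+\log(1/\varepsilon))\big).$$
The comparison concerns the number of scanned points. The time needed to find the relevant centers is separate, and Section 4 accounts for it.

Some dependence on $\varepsilon$ is necessary. Let $\mu$ be uniform on $2M$ orthonormal vectors, so that $Q(M)\ge1/2$. Split them into $N$ equal buckets, and probe a bucket when it meets the slab. For Gaussian queries the cost is at most $2\varepsilon M/N$. So no bound of the form $\operatorname{cost}\ge cQ(M)$ can hold for $M\ll N/\varepsilon$.

**Corollary 1.** *If $\mu$ is $\sigma$-noisy, the query is isotropic log-concave, and $\log(N/\varepsilon)\le cd$, then every $\varepsilon$-valid scheme has cost at least $c\sigma$.*

*Proof.* Combine (3) and (10). □

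## 4. Active Learning with One Table

Let the pool $x_1,\dots,x_n$, with $n\ge2$, be drawn independently from $\mu$. The labels are $\operatorname{sgn}(w^{*\top}x_i)$ for an independent Gaussian target $w^*$. Given the pool and the labels seen so far, the posterior is the Gaussian law restricted to the cone of consistent normals. We assume that exact samples from this law are available. The sampler needs only the labeled points.

An adaptive learner might be expected to produce hyperplanes on which the table performs badly. Posterior sampling prevents this. Given the pool and the table, every posterior sample has the same marginal law as $w^*$.

Build the table of Section 3.2 with $\varepsilon=1/n$, and fetch one representative from each nonempty bucket. For parameters $T\ge1$ and $0<\delta<1$, put
$$R=\Big\lceil\frac{Td\log_2(2n)}{\delta}\Big\rceil,\qquad b=\Big\lceil\frac{CT}{\delta}\log\frac{2nT}{\delta}\Big\rceil,\qquad\kappa=\sqrt{2\log\frac{2nbT}{\delta}}.$$
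The learner runs $R$ rounds of the following steps.

1. Draw a committee of $b$ independent posterior samples.
2. For each member $w$, fetch and classify the points in the buckets with $|w^\top c_j|\le\kappa2^{-\ell}$. On every other bucket $(j,\pm,\ell)$, the member casts the vote $\pm\operatorname{sgn}(w^\top c_j)$ for all its points.
3. Request the label of a point whose minority vote is largest. A bucket that no member probed has identical votes at all its points, so its representative suffices.

The output is one further posterior sample.

**Theorem 3.** *Suppose some procedure with unrestricted access to the pool requests at most $T$ labels and recovers all $n$ labels with probability at least $1-\delta$. Then the learner above requests at most $R$ labels and classifies the whole pool correctly with probability at least $1-22\delta$. Apart from building the table and sampling the posterior, its expected number of bucket accesses, fetches and inner products is at most*
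$$d\,(T/\delta)^2\operatorname{polylog}(nT/\delta)\cdot\big(M+nQ(M)\big).$$

*Proof.* Every committee member is marginally Gaussian. By (4), it fetches at most $\kappa(2nQ(M)+1)$ points on average. It also uses $M$ inner products with the centers and considers $O(M\log n)$ buckets. There are $Rb$ members, which gives the bound on work.

By (5), a vote on an unprobed point is correct whenever $|w^\top y|\le\kappa$. So all votes in a round are correct except with probability $2nbe^{-\kappa^2/2}\le\delta/T$.

Call the posterior probability of the less likely label of a point its *split*. In round $t$, let $p_t^*$ be the largest split in the pool, and let $p_t$ be the split of the chosen point. By Chernoff's bound, except with probability $\delta/T$, every point of split $p$ has a true committee minority fraction between $p/2-\delta/T$ and $2p+\delta/T$. Outside these two exceptional events, $p_t^*\le4p_t+4\delta/T$. Hence
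$$\mathbf Ep_t^*\le4\,\mathbf Ep_t+6\delta/T.$$
The answer in round $t$ has conditional entropy at least $p_t$ bits. The pool has at most $(2n)^d$ labelings of positive probability. The chain rule for entropy therefore gives $\sum_{t\le R}\mathbf Ep_t\le d\log_2(2n)$.

Let $1-q_t$ be the largest posterior probability of a labeling before round $t$. We may take the reference procedure to be deterministic. Let $f_t$ be its posterior failure probability, so that $\mathbf Ef_t\le\delta$. Answer each of its requests with the more likely label. These answers are all true with posterior probability at least $1-Tp_t^*$, and they lead to one fixed output. Thus
$$q_t\le Tp_t^*+f_t.$$
The largest posterior probability is a submartingale, so $\mathbf Eq_t$ is nonincreasing. Averaging over the rounds gives $\mathbf Eq_{R+1}\le4\delta+6\delta+\delta$. Both the target and the output induce the most likely labeling, except with probability $2\,\mathbf Eq_{R+1}\le22\delta$. □

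For data of fixed dimension $m$ and fixed constant $\Lambda$, take $M=\lceil n^{m/(m+1)}\rceil$. If $d$ and $T/\delta$ are $n^{o(1)}$, the work over all rounds is $n^{1-1/(m+1)+o(1)}$.

## 5. Lower Bounds for Active Learning

### 5.1. Access Model

The pool and the target are as in Section 4. The index consists of $N$ regions, which may overlap. They may depend on $\mu$ and on a separate unlabeled training sample, but not on the pool or the target. We condition on them throughout.

Each bucket lists its pool points in order of index. The learner may open buckets adaptively and read their lists, pausing and resuming at will. It receives the label of every fetched point for free, has unlimited computation, and may output any classifier. Its *work* is
$$W=(\text{number of fetches})+\lceil\log(2Nn)\rceil\cdot(\text{number of buckets opened}).$$
Charging one unit per opened bucket would weaken the bounds below by at most this logarithmic factor.

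**Lemma 4.** *Let $G_w$ be a subset of the sphere determined by $w$. Suppose that*
$$\mu(A\cap G_w)\le\alpha\mu(A)+Z_A(w),\qquad Z_A\ge0,$$
*whenever $A$ is a bucket region or the whole sphere. Then the expected number of distinct fetched points in $G_{w^*}$ is at most*
$$2\alpha(6\,\mathbf EW+1)+n\sum_A\mathbf EZ_A .$$

*Proof.* View the reading of bucket $A$ as a sequence of tests "is $x_i\in A$?" for $i=1,\dots,u_A$. Let $V_i$ be the sum of $\mu(A)$ over all tests made on index $i$, so that $\sum_iV_i=\sum_Au_A\mu(A)$.

The probability that the first $u$ points include at most $u\mu(A)/2-y$ members of $A$ is at most $e^{-y}$. Take $y=3\log(2Nn)$ and a union bound over $A$ and $u$. Then $\sum_iV_i\le6W$ except with probability $(Nn)^{-2}$. Since $\sum_iV_i\le Nn$ always, we get $\mathbf E\sum_iV_i\le6\,\mathbf EW+1$.

Now condition on everything except $x_i$. Let $A^1,A^2,\dots$ be the regions that would be tested on $i$ if every such test were negative, and let $v$ be the sum of their masses. The point $x_i$ is fetched exactly when it lies in their union. Applying the hypothesis to these regions if $v\le1$, and to the whole sphere otherwise,
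$$\mathbf{Pr}[x_i\in G_{w^*}\text{ and }x_i\text{ is fetched}]\le\alpha\min(1,v)+\sum_AZ_A(w^*).$$
The test of $A^j$ does take place whenever $x_i$ avoids the earlier regions. So, under the same conditioning,
$$\mathbf EV_i\ge\sum_j\mu(A^j)\Big(1-\sum_{l<j}\mu(A^l)\Big)_+\ge\tfrac12\min(1,v).$$
Combine the last two displays, take expectations, and sum over $i$. □

### 5.2. Labeling the Pool

**Theorem 4.** *Let $M=\lceil Nn^2\log^5(2Nn)\rceil$. For every $\mu$, a learner in this model that classifies the whole pool correctly with probability at least $1-\delta$ satisfies*
$$\mathbf EW\ge c\,n\big(Q(M)-64\delta\big)-C.$$
*If $\mu$ has dimension $m\ge2$ with constant $\Lambda$, and $\delta\le1/(256\Lambda)$, then also*
$$\mathbf EW\ge c\,\Lambda^{-1}n\,(\Lambda M)^{-1/m}-C.$$

*Proof.* Take $\tau=(\log M)/M$ in the definition of $r$. We may assume that $n$ is large, so that $n\tau\le1/4$. Define
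$$p(x)=\Big(\int\frac{d\mu(x')}{\max\{\operatorname{dist}(x,x'),r(x)\}}\Big)^{-1},$$
and note that $r\le p\le1$. For a parameter $0<\beta\le1$, put
$$\varepsilon(x)=\frac{\min\{p(x),r(x)/\beta\}}{8n},\qquad\Psi=\int\min\{\beta p,r\}\,d\mu,$$
$$G_w=\{x:r(x)>1/n,\ |w^\top x|\le\varepsilon(x)\}.$$

Write $w^*=w^0+\xi x_i$ with $w^0\perp x_i$. Call $i$ *critical* if $x_i\in G_{w^*}$ and $|x_j^\top w^0|>2|\xi|$ for all $j\ne i$. Given $x_i$ and $\xi$ with $x_i\in G_{w^*}$, each $j$ violates this condition with probability at most $\tau+2\varepsilon(x_i)/p(x_i)\le1/(2n)$. Therefore
$$\sum_i\mathbf{Pr}[i\text{ is critical}]\ge\frac n4\int_{r>1/n}\varepsilon(x)\,d\mu\ge\frac{\Psi-1/n}{32\beta}.\tag{11}$$

A critical point is strictly the closest to the target hyperplane, so at most one index is critical. Replacing $\xi$ by $-\xi$ preserves the law of the target and the criticality of $i$. If $i$ is critical, it flips the label of $x_i$ and no other label. If in addition $x_i$ is not fetched, the learner behaves identically in both cases and is wrong in one of them. Hence
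$$\sum_i\mathbf{Pr}[i\text{ is critical and }x_i\text{ is not fetched}]\le2\delta.\tag{12}$$

On the layer $X_\ell$ we have $\varepsilon(x)\le2^{-\ell}/(\beta n)$, and only $O(\log n)$ layers meet $G_w$. Summing Lemma 3 over these layers verifies the hypothesis of Lemma 4 with $\alpha=C/(\beta n)$. The choice of $M$ gives $n\sum_A\mathbf EZ_A\le C/n$. Thus
$$\sum_i\mathbf{Pr}[i\text{ is critical and }x_i\text{ is fetched}]\le\frac{C(\mathbf EW+1)}{\beta n}.\tag{13}$$
Equations (11)–(13) yield
$$\mathbf EW\ge c\,n(\Psi-64\beta\delta)-C.$$

For the first claim, take $\beta=1$ and use (8). For the second, take $\beta=(\Lambda M)^{-1/m}$. Then $r\ge\beta$, and $p\ge1/(2\Lambda)$ by (2), so $\Psi\ge\beta/(2\Lambda)$. □

With $N\le n^a$ buckets, data of dimension $m$ therefore require work $n^{1-(a+2)/m-o(1)}$. So the saving in the exponent in Section 4 has the right order in $1/m$. For $\sigma$-noisy data with $\log(2Nn)\le cd$ and $\delta\le c\sigma$, the work is at least $c\sigma n-C$.

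### 5.3. Generalization Error

On uniform data, the same obstruction applies to approximate learning. We use Šidák's inequality (Šidák, 1967): under a centered Gaussian law, an intersection of symmetric slabs has probability at least the product of their probabilities.

**Theorem 5.** *Let $\mu$ be uniform and let $\log(2Nn)\le cd$. If a learner in this model has $\mathbf EW\le W_0$, where $W_0\ge d$, then with probability at least $1/2$ its classifier has error at least $cd/W_0$ under $\mu$.*

*Proof.* The hypothesis forces $d$ to be large and the work to be at most $e^d$, so we may assume $W_0\le e^d$. The directions within angle $t$ of a given one have mass at most $t^{d-1}$, and a Euclidean ball of radius $1/4$ has mass at most $2^{-d}$.

Let $F(\varepsilon)$ be the expected number of distinct fetched points in $S_{w^*}(\varepsilon)$. Lemma 2 with $\rho=1/60$, followed by Lemma 4, gives $F(\varepsilon)\le C\varepsilon W_0+2^{-d/2}$. Also $F(\varepsilon)\le n\varepsilon$. Since $n\le2^{d/2}$,
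$$F(\varepsilon)\le C\varepsilon W_0+\sqrt\varepsilon .$$

Put $\phi(u)=-\log\mathbf{Pr}[|g|\le u]$ for a standard normal $g$. Let $s=c_1d/W_0$ for a small constant $c_1$. Both $u|\phi'(u)|$ and $\sqrt u\,|\phi'(u)|$ are integrable on $(0,\infty)$, so
$$\mathbf E\sum_{x_i\text{ fetched}}\phi\big(|w^{*\top}x_i|/s\big)=\int_0^\infty F(su)\,|\phi'(u)|\,du\le d/10 .$$
With probability at least $4/5$, the sum is at most $d$ and $\|w^*\|\le2\sqrt d$. Assume this holds.

Let $V$ be the cone of normals that agree with $w^*$ on the fetched points, and let $z\sim\mathcal N(0,s^2I)$. Šidák's inequality gives $\mathbf{Pr}[w^*+z\in V]\ge e^{-d}$, whereas $\mathbf{Pr}[\|z\|>3s\sqrt d]\le e^{-2d}$. The part of $V$ inside the ball of radius $5\sqrt d$ thus has volume at least $e^{-2d}(2\pi s^2)^{d/2}$. It follows that $V$ has Gaussian measure at least $(e^{-15}s)^d$.

Given the pool and the run of the learner, $w^*$ is Gaussian conditioned on $V$. The targets for which the output has error at most $\eta$ lie within angle $2\pi\eta$ of one another, so they have Gaussian measure at most $(2\pi\eta)^{d-1}$. Since $s^{1/(d-1)}\ge c$, choosing $\eta=c_2s$ makes their posterior probability at most $1/4$ whenever $V$ is as large as above. The error is therefore at most $\eta$ with probability at most $1/5+1/4<1/2$. □

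The rate $d/W_0$ is the optimal rate of passive learning from $W_0$ uniform examples (Long, 1995; 2003). In this regime, active selection can save labels, but no such index saves more than a constant factor of work over reading a random subsample.

## 6. Conclusions

For isotropic log-concave queries, the cost of learned hyperplane hashing is governed by the quantization error of the data, and one table suffices to attain it with a slightly longer key. For Gaussian targets, the same quantity gives upper and lower bounds on the work of active learning.

The lower bounds concern bucket-based indexes, and those for active learning require regions chosen independently of the pool. The learner of Section 4 uses posterior samples rather than an SVM, and its work bound carries a factor polynomial in $d$, $T$ and $1/\delta$. Removing that factor, and characterizing the cost under arbitrary query laws, remain open.

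## References

Andoni, A., Laarhoven, T., Razenshteyn, I., and Waingarten, E. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*, 2017.

Aumüller, M., Christiani, T., Pagh, R., and Silvestri, F. Distance-sensitive hashing. *PODS*, 2018.

Chazelle, B. Lower bounds on the complexity of polytope range searching. *J. Amer. Math. Soc.*, 1989.

Dasgupta, S. Analysis of a greedy active learning strategy. *NIPS*, 2004.

Freund, Y., Seung, H. S., Shamir, E., and Tishby, N. Selective sampling using the query by committee algorithm. *Machine Learning*, 1997.

Gonen, A., Sabato, S., and Shalev-Shwartz, S. Efficient active learning of halfspaces: an aggressive approach. *JMLR*, 2013.

Huang, Q. and Tung, A. K. H. Lightweight-yet-efficient: revitalizing ball-tree for point-to-hyperplane nearest neighbor search. *ICDE*, 2023.

Jain, P., Vijayanarasimhan, S., and Grauman, K. Hashing hyperplane queries to near points with applications to large-scale active learning. *NIPS*, 2010.

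Jégou, H., Douze, M., and Schmid, C. Product quantization for nearest neighbor search. *IEEE TPAMI*, 2011.

Klartag, B. and Lehec, J. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *GAFA*, 2025.

Klartag, B. and Regev, O. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.

Klivans, A., Long, P., and Tang, A. Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. *RANDOM*, 2009.

Kulesza, A. and Taskar, B. Determinantal point processes for machine learning. *Found. Trends Mach. Learn.*, 2012.

Liu, W., Wang, J., Mu, Y., Kumar, S., and Chang, S.-F. Compact hyperplane hashing with bilinear functions. *ICML*, 2012.

Long, P. On the sample complexity of PAC learning halfspaces against the uniform distribution. *IEEE Trans. Neural Networks*, 1995.

Long, P. An upper bound on the sample complexity of PAC-learning halfspaces with respect to the uniform distribution. *Inform. Process. Lett.*, 2003.

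Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

O'Donnell, R., Wu, Y., and Zhou, Y. Optimal lower bounds for locality-sensitive hashing (except when q is tiny). *ACM Trans. Comput. Theory*, 2014.

Šidák, Z. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.

Tong, S. and Koller, D. Support vector machine active learning with applications to text classification. *JMLR*, 2001.
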